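\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\av}[1]{[\![#1]\!]_I}
\DeclareMathOperator{\re}{Re}

\title{Phase retrieval from a single plane behind a single medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an incident wave from its intensity behind a known inhomogeneous medium, in the Fresnel regime with periodic boundary conditions. Cheng, Ren and Soedjak proved uniqueness from a continuum of planes behind $d+2$ linear or $d+4$ quadratic media, for waves satisfying non-vanishing conditions. We show that for typical media one plane behind one medium is enough, without any non-vanishing condition. Behind a log-normal random medium of H\"older regularity $r>2$, one image almost surely determines every wave in $H^s$, $s>r+2$, up to a constant phase. The exponent $r+2$ is sharp. In dimensions $d\le4$ the uniqueness result also holds for Gross--Pitaevskii media and for quadratic media, where the constant phase is determined too.
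\end{abstract}

\section{Introduction}

Optical detectors record the intensity of a wave and lose its phase. The usual remedy is to take more images: at several distances, behind several masks, or behind several media. This paper asks how few images are needed.

We use the paraxial models of Cheng, Ren and Soedjak~\cite{CRS},
\begin{equation}\label{EQ:Model}
 i\partial_z u+\kappa(x)\Delta u+\beta(x)N(u)=0\quad\text{in }(0,L]\times\Omega,\qquad u(0,\cdot)=f,
\end{equation}
with the periodic boundary conditions of their experiments, so that $\Omega=(\R/2\pi\Z)^d$. The case $\beta=0$ is the linear model (LS), $N(u)=|u|^2u$ is the Gross--Pitaevskii model (GP), and $N(u)=u^2$ is the quadratic model (QNLS). In the first two, intensities cannot detect a constant phase factor in $f$.

The main result of~\cite{CRS}, Theorem~2.1 there, uses $|u|$ on a slab $[0,\eps]\times\Omega$ for $d+2$ linear media that satisfy a pointwise rank condition. It determines $f$ up to a constant phase, provided that neither $f$ nor $\partial_z|u|\big|_{z=0}$ has a zero. Their Corollary~2.4 extends this to GP, and their Theorem~3.1 determines a zero-free $f$ exactly from $d+4$ quadratic media. They leave two questions open. Does one plane suffice if many media are used? Does one quadratic medium suffice if many planes are used? We impose both restrictions together.

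\medskip
\noindent{\bf Single-image phase retrieval problem:} Given one medium $(\kappa,\beta)$ and one depth $L>0$, determine $f$ from $|u(L,\cdot)|$.
\medskip

We prove uniqueness in this problem, for all three models, for almost every medium in a class of Gaussian perturbations of a smooth background. The perturbations may be arbitrarily weak. The same medium works for all sufficiently smooth $f$, including waves with vortices or disconnected support, and $|f|$ need not be known. For LS we also find the sharp smoothness threshold. For example, behind a generic $C^2$ medium one image determines every $f\in H^s$, $s>4$, while no $C^2$ medium has this property on $H^4$.

Several recent works are close to this problem. Extending work of Jaming~\cite{Jaming}, Pineau, Ramos and Taylor~\cite{PRT} proved that slab data determine a Schr\"odinger wave on the line, for a large class of potentials. They also showed that this fails for free propagation when $d\ge2$. Fang and Hou~\cite{FH} showed that no finite set of planes suffices for free propagation on $L^2(\R)$. Liehr, Omer, Pineau and Taylor~\cite{LOPT} constructed a unitary operator $U$ such that the two images $|f|$ and $|Uf|$ determine every $f\in L^2$ up to a constant phase, and observed that one image never does. Like our media, their $U$ consists of ever weaker perturbations at ever finer scales, but it is not obtained from a wave equation. Single-image uniqueness is known for compactly supported perturbations of a known beam~\cite{Maretzke} and on specially constructed subspaces of $L^2$~\cite{CDFF,CPT}. That randomness can remove phase ambiguities was shown for finite arrays by Fannjiang~\cite{Fannjiang}, and Lee and Park~\cite{LP} recovered optical fields experimentally from one speckle image behind a calibrated diffuser.

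Our proof has three parts. The Fourier modes of the medium with $|k|\approx K$ add two small waves to the solution, one bound to the medium and one travelling freely. Smooth incident waves have too few degrees of freedom to hide these waves, so two solutions with the same image must have matching perturbations. This part uses the net and concentration argument familiar from compressed sensing~\cite{BDDW}. Next, small variations of the depth isolate the free waves. Finally, Gaussian beams~\cite{Ralston,CR} are used to compare the free waves at the two ends of a ray.

The gain in data has a price. Our theorems concern typical media on the torus and give no reconstruction formula. Those of~\cite{CRS} are constructive and apply to explicit media on general domains, so they are not special cases of ours.

Section~\ref{SEC:Linear} treats LS and GP, and Section~\ref{SEC:Quadratic} treats QNLS. Section~\ref{SEC:Generic} passes from random to generic media, and Section~\ref{SEC:Concl} lists what remains open. Appendix~\ref{SEC:Nonunique} proves sharpness, and Appendix~\ref{SEC:Forward} contains the estimates for the forward problem.

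\section{Recovering phase up to a constant with one linear medium}
\label{SEC:Linear}

We give $\Omega$ total measure one and write $\|\cdot\|$ for the $L^2$ norm. The functions $e_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$, $k\in\Z^d$, form a real orthonormal basis.

\medskip
\noindent{\bf Technical Assumptions:} Fix $r>2$.
\begin{itemize}
\item The medium is $\kappa=\kappa_0e^{G_\kappa}$, $\beta=\beta_0e^{G_\beta}$, where
\[
 G_\nu=\sum_{k\in\Z^d}c_k\,\xi_{\nu,k}\,e_k\quad(\nu\in\{\kappa,\beta\}),\qquad c_k\asymp(1+|k|)^{-r-d/2},
\]
and the $\xi_{\nu,k}$ are independent standard Gaussian variables.
\item The function $\kappa_0$ is smooth and positive. For LS, $\beta_0=0$ and $d\ge1$ is arbitrary. For GP and QNLS, $\beta_0$ is smooth, real and nowhere zero, and $d\le4$.
\item Incident waves belong to $\cF=\bigcup_{s>r+2}H^s(\Omega)$. For GP and QNLS we consider only those waves whose solution exists in $C([0,L];H^4)$.
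\end{itemize}
The solution with incident wave $f_j$ is denoted by $u_j$.

\begin{theorem}\label{THM:Linear}
Fix $L>0$. For almost every medium in the model LS, any $f_1,f_2\in\cF$ with $|u_1(L,\cdot)|=|u_2(L,\cdot)|$ satisfy $f_2=e^{i\varphi}f_1$ for some real constant $\varphi$.
\end{theorem}

The proof rests on five lemmas, which we state for all three models. It is enough to treat one fixed $s>r+2$, since $\cF$ is an increasing countable union of such spaces. We call $f_1,f_2\in H^s$ \emph{ambiguous at $L$} if $|u_1(L)|=|u_2(L)|$ although $f_2$ is not a unimodular multiple of $f_1$ (for LS and GP), or although $f_2\ne f_1$ (for QNLS).

Let $P_M$ be the Fourier projection onto $|k|<M$. The parameter $K$ tends to infinity through powers of two, and
\[
 \Pi_K=P_{2K}-P_K,\qquad \delta=K^{-r}\log K,\qquad \sigma=K^{-r-2}.
\]
By Bernstein's inequality, $\|\Pi_KG_\nu\|_\infty$ is at most twice the maximum over a grid of $O(K^d)$ points. Gaussian tail bounds and the Borel--Cantelli lemma then give, almost surely,
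\begin{equation}\label{EQ:Block}
 \|\Pi_KG_\nu\|_\infty\le\delta\quad\text{for all large }K.
\end{equation}
In particular, the dyadic series for $G_\nu$ converges in $C^t$ for every $t<r$.

Fix $2<\rho<\rho'<\min(r,3)$. For a solution $u$ put $\cH=-\kappa\Delta$ and
\[
 V=\beta\,\partial_uN(u),\qquad \tilde V=\beta\,\partial_{\bar u}N(u),\qquad b^\kappa=\Delta u,\qquad b^\beta=\beta N(u)/\kappa .
\]
Let $S(z)$ be the complex-linear solution operator of $iv_z-\cH v+Vv=0$ from depth $0$ to depth $z$. For LS, $S(z)=e^{-iz\cH}$, which is unitary on $L^2(\kappa^{-1}dx)$.

We call $(\kappa,\beta,f)$ \emph{$R$-bounded} if $\|\kappa\|_{C^{\rho'}}$, $\|1/\kappa\|_\infty$, $\|\beta\|_{C^{\rho'}}$ and $\|f\|_{H^s}$ are at most $R$. We call it \emph{$R$-admissible} on $[0,L]$ if in addition $L\le R$ and the solution exists there with $\|u(z)\|_{H^\rho}\le R$. The first lemma is standard and is proved in Appendix~\ref{SEC:Forward}.

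\begin{lemma}\label{LEM:Forward}
The following hold on $[0,L]$ for $R$-admissible triples, with constants that depend on the triples only through $R$.
\begin{enumerate}
\item[(a)] For $|t|\le2$, the map $1+\cH:H^{t+2}\to H^t$ is an isomorphism. The operators $S(z)^{\pm1}$, and multiplication by $\kappa^{\pm1},V,\tilde V,V_z,\tilde V_z$, are bounded on $H^t$.
\item[(b)] The functions $u$, $V$, $\tilde V$ are bounded in $C(H^{\rho+2})$, $C^1(H^\rho)$, $C^1(H^\rho)$ respectively, and $\partial_z^nb^\nu$ is bounded in $C(H^{\rho-2n})$ for $n=0,1,2$.
\item[(c)] For two triples let $\ell=\|\kappa-\kappa'\|_\infty+\|\beta-\beta'\|_\infty+\|f-f'\|$. Then $\|u-u'\|\lesssim\ell$ and $\|u-u'\|_{H^\rho}\lesssim\ell^{2/5}$. An $R$-bounded triple at sufficiently small distance $\ell$ from an $(R-1)$-admissible triple is $R$-admissible.
\end{enumerate}
Moreover, the set of $(L,\kappa,\beta)$ for which an ambiguous pair exists is Borel.
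\end{lemma}

The next lemma describes the effect of one dyadic block of the medium.

\begin{lemma}\label{LEM:Response}
Let $M=K^\gamma$ with $0<\gamma\le1/4$. Let $q_\nu=\Pi_Kq_\nu$ be real with $\|q_\nu\|_\infty\le\delta$, and put $Q_\nu=(-\Delta)^{-1}q_\nu$. Suppose that $(\kappa,\beta,f)$ and $(\kappa e^{q_\kappa},\beta e^{q_\beta},f)$ are $R$-admissible, with solutions $u$ and $u'$. Then, with $b^\nu$ and $S$ formed from the first triple,
\begin{equation}\label{EQ:Response}
 u'(L)-u(L)=\sum_\nu\Big[Q_\nu P_Mb^\nu(L)-S(L)\big(Q_\nu P_Mb^\nu(0)\big)\Big]+o(\sigma)
\end{equation}
in $L^2$, uniformly for fixed $R$ and $\gamma$.
\end{lemma}

\begin{proof}
Let $\cL v=iv_z-\cH v+Vv+\tilde V\bar v$. If $\cL v=F_0+F_1$, then
\begin{equation}\label{EQ:Energy}
 \|v\|_{C(L^2)}\lesssim\|v(0)\|+\|F_0\|_{C(L^2)}+\|F_1\|_{C^1(H^{-2})}.
\end{equation}
For $F_1=0$ this follows from the Duhamel formula and Gronwall's inequality. In general, apply that case to $v+(1+\cH)^{-1}F_1$. We call $F_0+F_1$ \emph{negligible} if the last two norms in~\eqref{EQ:Energy} are $O(K^{-2-c}\delta)$ for some $c>0$. Such a quantity is $o(\sigma)$.

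\emph{The bound wave.} Drop the index $\nu$ and write $b_M=P_Mb$. Bernstein's inequalities give $\|Q\|_\infty\lesssim K^{-2}\delta$ and $\|\nabla Q\|_\infty\lesssim K^{-1}\delta$. We have
\begin{align*}
 \cL(Qb_M)+\kappa qb={}&\kappa q(1-P_{K/2})b+\kappa q(P_{K/2}-P_M)b\\
 &+\kappa(2\nabla Q\cdot\nabla b_M+Q\Delta b_M)+iQ\partial_zb_M+VQb_M+\tilde VQ\,\overline{b_M}.
\end{align*}
The first term on the right is $O(K^{-\rho}\delta)$ in $C(L^2)$. In each other term, the factor following $\kappa$, $i$, $V$ or $\tilde V$ has spectrum in $|k|\ge K/2$, so its $H^{-2}$ norm gains a factor $K^{-2}$. By Lemma~\ref{LEM:Forward}(a,b), the second term is $O(K^{-2}M^{2-\rho}\delta)$ in $C^1(H^{-2})$, and the remaining ones are $O(K^{-3}M^2\delta)$. Hence $w=\sum_\nu Q_\nu P_Mb^\nu$ solves $\cL w=-\kappa\sum_\nu q_\nu b^\nu$ up to a negligible error, and $\|w\|\lesssim K^{-2}\delta$.

\emph{The free wave.} Let $v=S(z)w(0)$, so that $\cL v=\tilde V\bar v$. This vanishes except for GP. To remove it, put $g=(1+\cH)^{-1}\bar v$ and take $0<c<\rho-2$. By Lemma~\ref{LEM:Forward}(a),
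\[
 \|g\|_{H^{2-c}}\lesssim\|w(0)\|_{H^{-c}}\lesssim K^{-2-c}\delta .
\]
From $ig_z=-\cH g+(1+\cH)^{-1}\overline{Vv}$ and $\cH g=\bar v-g$ we obtain
\[
 \cL(\tilde Vg)=-2\tilde V\bar v+\kappa(2\nabla\tilde V\cdot\nabla g+g\Delta\tilde V)+O_{L^2}(\|g\|).
\]
As $\rho-c>d/2$, the Sobolev product estimate bounds the middle term in $L^2$ by $C\|\tilde V\|_{H^\rho}\|g\|_{H^{2-c}}$. Thus $\cL(v+\tilde Vg/2)$ is negligible.

\emph{The remainder.} Let $D=u'-u$ and $X=\|D\|_{C(L^2)}$. By interpolation with $H^4$, $\|\Delta D\|\lesssim X^{1/2}$. In the nonlinear models, Lemma~\ref{LEM:Forward}(c) gives $\|D\|_\infty\lesssim\delta^{2/5}$. Subtracting the two equations therefore yields
\[
 \cL D=-\kappa\sum_\nu q_\nu b^\nu+F,\qquad \|F\|\lesssim\delta X^{1/2}+\delta^2+\delta^{2/5}X .
\]
Apply~\eqref{EQ:Energy} to $D-w+v+\tilde Vg/2$. This gives
\[
 \|D-w+v\|_{C(L^2)}\lesssim K^{-2-c}\delta+\|F\|_{C(L^2)}
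\]
for some $c>0$. Since $K^2\delta\to0$, it follows that $X\lesssim K^{-2}\delta$ for large $K$. Then $\|F\|\lesssim K^{-2}\delta\,\big((K^2\delta)^{1/2}+\delta^{2/5}\big)$, which is negligible because $r>2$.
\end{proof}

Let $G'_\kappa,G'_\beta$ be independent copies of the Gaussian fields, independent of the medium, and let $\E'$ be the expectation over them. Put $Z_K^\nu=\sigma^{-1}(-\Delta)^{-1}\Pi_KG'_\nu$ and $\tn{Y}=(\E'\|Y\|^2)^{1/2}$. We omit $\nu$ when only the law of $Z_K^\nu$ matters. For a bounded complex-linear operator $T$ and $b\in L^2$,
\begin{equation}\label{EQ:HS}
 \tn{TZ_K}\asymp K^{-d/2}\|T\Pi_K\|_{\HS},\qquad \tn{bZ_K}\asymp\|b\|,
\end{equation}
where $\HS$ denotes the Hilbert--Schmidt norm.

When one solution on $[0,L]$ is fixed, we continue it slightly beyond $L$ and then extend $V$ to a compactly supported continuous function $\R\to H^\rho$. The operators $S(z)^{\pm1}$ are then uniformly bounded on $H^t$, $|t|\le2$, for $z\in\R$. For fixed $b\in L^2$ and functions $|a|\le2$,
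\begin{equation}\label{EQ:UI}
 \sup_{K,z}\tn{aS(z)(bZ_K)}\to0\qquad\text{as }\|a\|\to0 .
\end{equation}
Indeed, by~\eqref{EQ:HS} we may take $b$ to be a trigonometric polynomial. Insert $P_{\Lambda K}+(1-P_{\Lambda K})$ between $a$ and $S(z)$. The first part is at most $CK^{-d/2}\|aP_{\Lambda K}\|_{\HS}\lesssim\Lambda^{d/2}\|a\|$. The second is $O(\Lambda^{-2})$, by the $H^2$ bound on $S(z)$.

Suppose now that $|u_1(L)|=|u_2(L)|$, and let $b_j^\nu,S_j$ be formed from $u_j$. The set
\[
 E=\{x:\ u_2(L,x)=\overline{u_1(L,x)}\}
\]
contains the common zeros of the two fields. We use three \emph{weights} $a=(a_1,a_2)$:
\begin{equation}\label{EQ:Weights}
 \one_{\Omega\setminus E}\Big(\frac{\overline{u_1(L)}}{|u_1(L)|},\frac{\overline{u_2(L)}}{|u_2(L)|}\Big),\qquad \one_E\,(1,1),\qquad \one_E\,(i,-i).
\end{equation}
The weighted differences of the bound waves and of the free waves are
\begin{align*}
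 B_K^{\nu,a}&=\big(a_1b_1^\nu(L)-a_2b_2^\nu(L)\big)Z_K^\nu,\\
 W_K^{\nu,a}(z)&=a_1S_1(z)\big(b_1^\nu(0)Z_K^\nu\big)-a_2S_2(z)\big(b_2^\nu(0)Z_K^\nu\big).
\end{align*}

\begin{lemma}\label{LEM:Resample}
Almost surely, the following holds for almost every $L>0$. For all $f_1,f_2\in H^s$ with $|u_1(L)|=|u_2(L)|$, both values of $\nu$, and each weight in~\eqref{EQ:Weights},
\begin{equation}\label{EQ:Match}
 \tn{\re\big(B_K^{\nu,a}-W_K^{\nu,a}(L)\big)}\to0\qquad(K\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Choose $r+2<s'<s$, and then $\gamma\in(0,1/4]$ with
\begin{equation}\label{EQ:Gamma}
 d-(d+2)\gamma>ds'/s .
\end{equation}

\emph{Concentration on a net.} Fix $L$ and an integer $R$. The ball of radius $R$ in $H^s$ contains a $K^{-s'}$-net for the $L^2$ distance with at most $\exp(CK^{ds'/s}\log K)$ elements. To see this, truncate at frequency $CK^{s'/s}$ and use a volume bound.

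Let $\xi$ be the vector of the $\xi_{\nu,k}$ with $K\le|k|<2K$, and let $\xi'$ be the same vector for $G'$. Put $q_\nu=\Pi_KG_\nu$. The medium $(\kappa^K,\beta^K)=(\kappa e^{-q_\kappa},\beta e^{-q_\beta})$ is independent of $\xi$, and we condition on it. Take net points $g_1,g_2$ such that both $(\kappa^K,\beta^K,g_j)$ are $R$-admissible. Let $\alpha_j$ be the corresponding solution at depth $L$, and let $\sigma Y_j(\xi)$ be the sum in~\eqref{EQ:Response} for this triple. The map $Y_j$ is real-linear. Since $\|Q_\nu\|\lesssim\sigma K^{-d/2}|\xi|$ and $\|P_Mb^\nu\|_\infty\lesssim M^{d/2}$, we have $\|Y_j(\xi)\|\lesssim(M/K)^{d/2}|\xi|$. With $U_j(\xi)=\alpha_j/\sigma+Y_j(\xi)$, define
\[
 \Phi(\xi)=\int_\Omega\big||U_1|-|U_2|\big|\,dx,\qquad
 \Psi(\xi)=\int_\Omega\big(1-|U_2-\overline{U_1}|\big)_+\,dx .
\]
Both have Lipschitz constant $O((M/K)^{d/2})$.

A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\lambda^2}$~\cite[Theorem~5.6]{BLM}. Hence
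\begin{equation}\label{EQ:Conc}
 |\Phi(\xi)-\E'\Phi(\xi')|+|\Psi(\xi)-\E'\Psi(\xi')|\le K^{-\gamma}
\end{equation}
fails with probability at most $4\exp(-cK^{d-(d+2)\gamma})$. By~\eqref{EQ:Gamma}, this is summable over all net pairs and all $K$. So, almost surely, for every $R$ and all large $K$, \eqref{EQ:Conc} holds for every admissible net pair. This event is jointly measurable in $L$ and the medium. By Fubini's theorem it holds almost surely for almost every $L$. Fix such a medium, satisfying also~\eqref{EQ:Block}, and such an $L$.

\emph{Resampling the block.} Let $|u_1(L)|=|u_2(L)|$. Choose $R$ so that both $(\kappa,\beta,f_j)$ are $(R-1)$-admissible, and choose net points $g_j$ with $\|g_j-f_j\|\le K^{-s'}=o(\sigma)$. For large $K$, Lemma~\ref{LEM:Forward}(c) shows that $(\kappa,\beta,g_j)$ and $(\kappa^K,\beta^K,g_j)$ are $R$-admissible. Together with Lemma~\ref{LEM:Response}, it gives
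\[
 \|U_j(\xi)-u_j(L)/\sigma\|\to0,\qquad \|\alpha_j-u_j(L)\|\to0 .
\]
Thus $\Phi(\xi)\to0$ and, by dominated convergence, $\Psi(\xi)\to|E|$. From~\eqref{EQ:Conc},
\begin{equation}\label{EQ:Means}
 \E'\Phi(\xi')\to0,\qquad \E'\Psi(\xi')\to|E| .
\end{equation}

From now on $U_j$ and $Y_j$ are evaluated at $\xi'$, and $o(1)$ means convergence in measure on the product of $\Omega$ with the probability space of $G'$. By~\eqref{EQ:HS}, $\tn{Y_j}$ is bounded. On $\Omega\setminus E$ we have $u_j(L)\neq0$, so
\[
 |U_j|=|\alpha_j|/\sigma+\re\big(\overline{u_j(L)}\,Y_j\big)/|u_j(L)|+o(1),
\]
while $|U_1|-|U_2|=o(1)$ by~\eqref{EQ:Means}. On the same set $|U_2-\overline{U_1}|\to\infty$ in measure. The second limit in~\eqref{EQ:Means} therefore forces $U_2-\overline{U_1}=o(1)$ on $E$. It follows that for each of the three weights
\begin{equation}\label{EQ:Det}
 \re(a_1Y_1-a_2Y_2)=m_K(x)+o(1),
\end{equation}
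where $m_K$ does not depend on $\xi'$.

\emph{Returning to the true medium.} The functions $P_Mb^\nu$ that occur in $Y_j$ converge in $L^2$ to $b_j^\nu$, by Lemma~\ref{LEM:Forward}(c). Let $S_j^K$ be the propagator that occurs in $Y_j$, and $V_j^K$ its potential. If $\psi$ has spectrum in $|k|\le3K$, the Duhamel formula and the $H^2$ bound on $S_j^K$ give
\[
 \|(S_j^K(L)-S_j(L))\psi\|\lesssim\big(K^2\delta+\|V_j^K-V_j\|_\infty\big)\|\psi\|,
\]
and the factor in parentheses tends to zero. So we may replace the left side of~\eqref{EQ:Det} by $\sum_\nu\re(B_K^{\nu,a}-W_K^{\nu,a}(L))$.

At each $x$ this sum is a centered Gaussian variable, with standard deviation $\tau_K(x)$ say. It lies within $t$ of $m_K(x)$ with probability at most $t/\tau_K(x)$. Hence $\tau_K\to0$ in measure. The functions $\tau_K^2$ are uniformly integrable by~\eqref{EQ:UI}, so $\int\tau_K^2\to0$. The two terms of the sum are independent, so their variances add, and~\eqref{EQ:Match} follows.
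\end{proof}

We next separate the two waves in~\eqref{EQ:Match} by varying the depth. The ambiguous pair may change with the depth, so it has to be selected with some care. For a bounded Borel set $I\subset\R$ of positive measure, and a family $Y_K(z)$ with $\tn{Y_K(z)}$ uniformly bounded, put
\[
 \av{Y}=\limsup_{K\to\infty}\frac1{|I|}\int_I\tn{Y_K(z)}\,dz .
\]
Since translation is continuous in $L^1(\R)$,
\begin{equation}\label{EQ:Shift}
 \av{Y(\cdot+h_K)}=\av{Y}\qquad\text{whenever }h_K\to0 .
\end{equation}
Also, $S(z+h)S(h)^{-1}$ is the propagator with potential $V(\cdot+h)$. The Duhamel formula therefore gives
\begin{equation}\label{EQ:Commute}
 \sup_z\|S(z+h)-S(z)e^{-ih\cH}\|_{L^2\to L^2}\to0\qquad(h\to0).
\end{equation}

\begin{lemma}\label{LEM:Separate}
Fix a medium for which the conclusion of Lemma~\ref{LEM:Resample} holds. Suppose that the set of depths at which an ambiguous pair exists is not null. Then there are a depth $L$ and a pair ambiguous at $L$ with the following properties.
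\begin{enumerate}
\item[(i)] For every $\eps>0$ there is a set $I$ such that $\av{W^{\nu,a}}\le\eps$ for both $\nu$ and all three weights.
\item[(ii)] $\re\big(a_1b_1^\nu(L)-a_2b_2^\nu(L)\big)=0$ for both $\nu$ and all three weights.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the null set of depths excluded in Lemma~\ref{LEM:Resample}. For each remaining depth that has an ambiguous pair, choose one. Form the record consisting of the depth, the pair and its three weights. Records lie in the separable space $\R\times(H^s)^2\times(L^2)^6$. For each member of a countable base of this space, discard the depths whose records lie in it, if these depths form a null set. Some depth $L$ survives. Every neighborhood of its record contains the records of a non-null set of depths. We use the pair chosen at $L$, and omit the indices $\nu,a$.

Fix $\eps'>0$. Let $z$ be a depth whose record is close to that of $L$, and write $B_K',W_K'$ for the functions formed from the pair chosen at $z$. By Lemma~\ref{LEM:Forward}(c), the two sets of functions $b_j^\nu$ are close in $L^2$, and the propagators are close in operator norm. The weights are close in $L^2$. By~\eqref{EQ:HS} and~\eqref{EQ:UI}, if the neighborhood is small enough, then
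\[
 \sup_K\tn{(B_K'-W_K'(z))-(B_K-W_K(z))}\le\eps' .
\]
Now apply~\eqref{EQ:Match} at $z$. We find that the Borel set $I$ of those $z\in[0,L+1]$ for which
\[
 \limsup_K\tn{\re(B_K-W_K(z))}\le\eps'\quad\text{for all }\nu,a
\]
has positive measure. By the reverse Fatou lemma,
\begin{equation}\label{EQ:ReW}
 \av{W+\overline W-2\re B}\le2\eps' .
\end{equation}

Take $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ on $[\Lambda^{-1},\Lambda]$. Write $\chi(\lambda)=\int m(\theta)e^{-i\theta\lambda}d\theta$ with $m\in L^1(\R)$, and apply the filter
\[
 Y_K(z)\longmapsto\int m(\theta)\,Y_K(z+\theta/K^2)\,d\theta .
\]
By~\eqref{EQ:Shift}, it increases $\av{\cdot}$ by at most a factor $\|m\|_{L^1}$. It annihilates $\re B$, because $\chi(0)=0$. By~\eqref{EQ:Commute}, its effect on $W$ is to replace $S_j(z)$ by $S_j(z)\chi(\cH/K^2)$, up to an error that tends to zero. Its effect on $\overline W$ is the same with $\chi(-\cH/K^2)$, which is zero since $\cH\ge0$.

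If $b$ is a trigonometric polynomial, then $bZ_K$ has spectrum in $K/2\le|k|\le3K$ for large $K$. Hence $\|(1+\cH)^{\pm1}(bZ_K)\|\lesssim K^{\pm2}\|bZ_K\|$, and the spectral theorem gives
\[
 \limsup_K\tn{(1-\chi(\cH/K^2))(bZ_K)}\le C\Lambda^{-1}\|b\|,
\]
with $C$ independent of $b$. By~\eqref{EQ:HS} this extends to all $b\in L^2$. Filtering~\eqref{EQ:ReW} thus gives $\av{W}\le2\|m\|_{L^1}\eps'+C/\Lambda$. Choosing first $\Lambda$ and then $\eps'\le\eps$ proves~(i). By~\eqref{EQ:ReW} we then have $\av{\re B}\le2\eps$. Since $Z_K$ is real and $\eps$ is arbitrary, (ii) follows from~\eqref{EQ:HS}.
\end{proof}

The function $W^{\nu,a}$ is complex-linear in $a$, so (i) extends to any fixed linear combination of the weights. Two such combinations will be needed. One is the sum of the first two weights, which has $|a_1|=|a_2|=1$. The other is $\one_E\,(1,0)$.

\begin{lemma}\label{LEM:Rays}
For the pair in Lemma~\ref{LEM:Separate}, the two elements $(\Delta f_j,\ \beta N(f_j)/\kappa)$, $j=1,2$, of $L^2(\Omega;\mathbb C^2)$ are linearly dependent.
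\end{lemma}

\begin{proof}
Write $b_j^\nu$ for $b_j^\nu(0)$, and put $h=1/K$ and $\cU=e^{-ih\cH}$. The Hamiltonian flow of $p(y,\eta)=\kappa(y)|\eta|^2$ is $C^1$ and preserves volume. Let $(y',\eta')$ be the image of $(y,\eta)$ at time one.

\emph{Wave packets.} Let $\psi_{y,\eta}$ be the periodization of $h^{-d/4}e^{i\eta\cdot(x-y)/h-|x-y|^2/2h}$. Its $k$-th Fourier coefficient is a constant times $h^{d/4}e^{-ik\cdot y-|hk-\eta|^2/2h}$. Integrating first in $y$ and then in $\eta$, we get
\begin{equation}\label{EQ:Frame}
 \int_{\R^d}\int_\Omega\|T\psi_{y,\eta}\|^2\,dy\,d\eta=C_dK^{-d}\|T\|_{\HS}^2 .
\end{equation}

The function $\cU\psi_{y,\eta}$ is, up to $o(1)$ in $L^2$, a Gaussian packet centered at $(y',\eta')$. We recall the construction~\cite{Ralston,CR}, to check that $\kappa\in C^{\rho'}$ is enough. Along the trajectory $(y_t,\eta_t)$ take
\[
 h^{-d/4}e^{i(tp+\eta_t\cdot(x-y_t))/h}g(t,X),\qquad X=(x-y_t)/\sqrt h .
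\]
Apply $ih\partial_t-h^2\cH$ and expand $\kappa$ at $y_t$. The terms of order $1$ and $\sqrt h$ cancel by Hamilton's equations. Those of order $h$ cancel if
\[
 ig_t=-\kappa\Delta_Xg-2i(\nabla\kappa\cdot X)\,\eta_t\cdot\nabla_Xg+\tfrac12|\eta_t|^2(X\cdot\nabla^2\kappa\,X)\,g ,
\]
with coefficients evaluated at $y_t$. Up to a scalar term, this is a Schr\"odinger equation with a real quadratic Hamiltonian. Its solution with $g(0)=e^{-|X|^2/2}$ is therefore a decaying complex Gaussian for all $t$. The remaining error is $O(h^{\rho'/2})=o(h)$ in $L^2$. Periodization and the Duhamel formula prove the claim.

\emph{Comparing the ends of a ray.} Fix a compact set $O\subset\R^d\setminus\{0\}$. Choose $J$ so that $|\eta|$ and $|\eta'|$ lie in $(2^{-J},2^J)$ for $(y,\eta)\in\Omega\times O$, and put $\Pi=P_{2^JK}-P_{2^{-J}K}$. Let $A_j=a_jS_j(z)$, where $a$ is the combination of weights with $|a_1|=|a_2|=1$. These operators are bounded above and below, uniformly in $z$. For $\nu,\mu\in\{\kappa,\beta\}$ set
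\[
 T_1=(A_1\cU b_1^\nu-A_2\cU b_2^\nu)\Pi,\qquad T_2=(A_1b_1^\mu-A_2b_2^\mu)\Pi\,\cU .
\]
Given $\eps$, take $I$ from Lemma~\ref{LEM:Separate}(i), and apply~\eqref{EQ:HS} to the $2J$ dyadic blocks of $\Pi$. For $T_1$, also shift $z$ by $h$, using~\eqref{EQ:Shift} and~\eqref{EQ:Commute}. The result is
\begin{equation}\label{EQ:T}
 \limsup_K\frac{K^{-d/2}}{|I|}\int_I\big(\|T_1\|_{\HS}+\|T_2\|_{\HS}\big)\,dz\le C\eps .
\end{equation}
Here and below, $C$ is independent of $\eps$ and $I$. The bound~\eqref{EQ:T} persists if we replace each $b_j^\nu$ by a continuous function within $\eps$ of it in $L^2$. We do so for the moment.

Write $\psi=\psi_{y,\eta}$ and $\phi=\cU\psi$. For continuous $b$, the localization of the packets gives $b\Pi\psi=b(y)\psi+o(1)$ and $b\Pi\phi=b(y')\phi+o(1)$. Therefore
\[
 \begin{pmatrix}T_1\psi\\T_2\psi\end{pmatrix}
 =\mathcal M(y,y')\begin{pmatrix}A_1\phi\\-A_2\phi\end{pmatrix}+o(1),\qquad
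 \mathcal M(y,y')=\begin{pmatrix}b_1^\nu(y)&b_2^\nu(y)\\b_1^\mu(y')&b_2^\mu(y')\end{pmatrix}.
\]
The error is bounded, and for each $(y,\eta)$ it tends to zero uniformly in $z$. Since $\|A_j\phi\|$ is bounded below, the least singular value of $\mathcal M(y,y')$ is at most $C(\|T_1\psi\|+\|T_2\psi\|)+o(1)$. By~\eqref{EQ:Frame}, \eqref{EQ:T} and dominated convergence, its norm in $L^2(\Omega\times O)$ is at most $C\eps$.

The least singular value is a Lipschitz function of the matrix, and the flow preserves volume. So the same bound holds for the original functions $b_j^\nu$. Letting $\eps\to0$ and varying $O$, we conclude that $\det\mathcal M(y,y')=0$ for almost every $(y,\eta)$.

The $C^1$ map $(y,\eta)\mapsto(y,y')$ from $\Omega\times\R^d$ to $\Omega\times\Omega$ is onto, because any two points are joined by a geodesic of the metric $\kappa^{-1}dx^2$. It takes null sets to null sets. Hence $b_1^\nu(y)b_2^\mu(y')=b_2^\nu(y)b_1^\mu(y')$ for almost every $(y,y')$ and all $\nu,\mu$. This is the stated linear dependence.
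\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Linear}]
Fix a medium for which the conclusion of Lemma~\ref{LEM:Resample} holds. We first show that ambiguous pairs exist only at a null set of depths. Otherwise, take the pair of Lemma~\ref{LEM:Separate}. The functions $f_1,f_2$ are not both constant, since constants are stationary solutions and would have equal moduli. By symmetry and Lemma~\ref{LEM:Rays}, we may assume that $b:=\Delta f_1\ne0$ and $\Delta f_2=cb$ for a constant $c$. Then
\[
 W_K^{\kappa,a}(z)=(a_1-ca_2)\,e^{-iz\cH}(bZ_K).
\]
Choosing $|a_1|=|a_2|=1$ in Lemma~\ref{LEM:Separate}(i) gives $\big|1-|c|\big|\,\|b\|\lesssim\eps$ for every $\eps$. So $|c|=1$.

We now have $f_2=cf_1+m$ and $u_2=cu_1+m$ for a constant $m$, and $m\neq0$ because the pair is ambiguous. Let $a$ be the first weight plus $\one_E\,(1,0)$. The function $w=a_1-ca_2$ equals $1$ on $E$ and $-c\bar m/|u_1(L)|$ off $E$, so it is nonzero almost everywhere. For $t>0$,
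\[
 \|b\|\lesssim\tn{e^{-iz\cH}(bZ_K)}\le t^{-1}\tn{W_K^{\kappa,a}(z)}+\tn{\one_{\{|w|<t\}}e^{-iz\cH}(bZ_K)} .
\]
Average over $I$ and let $K\to\infty$, then $\eps\to0$, and then $t\to0$. By~\eqref{EQ:UI} we get $b=0$, a contradiction.

It remains to pass from almost every depth to the prescribed one. By Fubini's theorem and the last assertion of Lemma~\ref{LEM:Forward}, there is a depth $L_0$ at which, almost surely, no pair is ambiguous. Put $t=L/L_0$. Propagation to depth $L$ in $(\kappa,\beta)$ is the same as propagation to depth $L_0$ in $(t\kappa,t\beta)$. The latter medium is obtained by adding $(\log t)/c_0$ to $\xi_{\kappa,0}$ and $\xi_{\beta,0}$. This translation preserves null sets, so almost surely no pair is ambiguous at $L$.
\end{proof}

The same lemmas settle the Gross--Pitaevskii model.

\begin{corollary}\label{COR:GP}
Theorem~\ref{THM:Linear} also holds for the model GP.
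\end{corollary}

\begin{proof}
By the last paragraph of the previous proof, it suffices to rule out the pair of Lemma~\ref{LEM:Separate}. Since $\beta$ has no zeros, Lemma~\ref{LEM:Rays} gives $|f_2|^2f_2=c|f_1|^2f_1$ for a constant $c$, after exchanging the indices if necessary. The map $\zeta\mapsto|\zeta|^2\zeta$ is a multiplicative bijection of $\mathbb C$, so $f_2=c'f_1$ for a constant $c'$. The integral $\int\kappa^{-1}|u_j|^2$ is independent of $z$, and its two values agree at $z=L$. Hence $|c'|=1$ or $f_1=f_2=0$, and the pair is not ambiguous.
\end{proof}

\section{Recovering the full phase with one quadratic medium}
\label{SEC:Quadratic}

It was observed in~\cite{CRS} that a quadratic nonlinearity makes the constant phase visible. This remains true with one image.

\begin{theorem}\label{THM:Quadratic}
Fix $L>0$. For almost every medium in the model QNLS, any $f_1,f_2\in\cF$ with $|u_1(L,\cdot)|=|u_2(L,\cdot)|$ satisfy $f_1=f_2$.
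\end{theorem}

Lemma~\ref{LEM:Rays} gives no information when both incident waves are constant. For that case we need one more lemma.

\begin{lemma}\label{LEM:E}
If the pair in Lemma~\ref{LEM:Separate} has $f_1$ equal to a nonzero constant, then $|E|=0$.
\end{lemma}

\begin{proof}
The function $b=\beta f_1^2/\kappa$ is $C^2$ and has no zeros. Hence $T=b^{-1}S_1(z)^{-1}$ is uniformly bounded on $H^t$ for $|t|\le2$. Let $\Pi=P_{2^JK}-P_{2^{-J}K}$. For large $K$, the bounds on $H^2$ and $H^{-2}$ give $\|(1-\Pi)T\Pi_K\|_{L^2\to L^2}\lesssim4^{-J}$. Since $\one_E\Pi_K=\one_ES_1(z)\,b\,T\Pi_K$,
\[
 |E|^{1/2}\lesssim K^{-d/2}\|\one_E\Pi_K\|_{\HS}\lesssim K^{-d/2}\|\one_ES_1(z)\,b\,\Pi\|_{\HS}+4^{-J}.
\]
Average over $I$, and use Lemma~\ref{LEM:Separate}(i) with $\nu=\beta$ and $a=\one_E\,(1,0)$. This gives $|E|^{1/2}\lesssim J\eps+4^{-J}$. Let $\eps\to0$ and then $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Quadratic}]
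Again it suffices to rule out the pair of Lemma~\ref{LEM:Separate}. Equation~\eqref{EQ:Model} has unique solutions backward in $z$, so $u_j(L)$ determines $f_j$. If one $f_j$ were zero, both would be. Thus both are nonzero, and Lemma~\ref{LEM:Rays} gives a constant $c\ne0$ with $\Delta f_2=c\Delta f_1$ and $f_2^2=cf_1^2$. So $f_2=cf_1+m$ for a constant $m$, and
\[
 (cf_1+m)^2=cf_1^2 .
\]
If the continuous function $f_1$ is not constant, it takes infinitely many values. Comparing coefficients gives $c=1$ and $m=0$, that is, $f_1=f_2$.

If $f_1$ is constant, then $|E|=0$ by Lemma~\ref{LEM:E}. Lemma~\ref{LEM:Separate}(ii), with $\nu=\beta$ and the first weight, reads $|u_1|\re u_1=|u_2|\re u_2$ at $z=L$. The two moduli are equal and nonzero almost everywhere. Hence $u_2(L,x)$ equals $u_1(L,x)$ or its conjugate, and the second alternative occurs only on $E$. So $u_1(L)=u_2(L)$, and again $f_1=f_2$. In both cases the pair is not ambiguous.
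\end{proof}

\section{Retrieval with generic media}
\label{SEC:Generic}

For the linear model, the probabilistic theorem has a consequence that involves no randomness. Let $C^m_+$ be the set of positive functions in $C^m(\Omega)$. We say that $\kappa$ \emph{does phase retrieval} on a class of waves if $|u(L,\cdot)|$ determines $f$ within that class up to a constant phase.

\begin{theorem}\label{THM:Generic}
Consider the model LS, with $d\ge1$ and $L>0$.
\begin{enumerate}
\item[(a)] Let $m\ge2$ be an integer. Every $\kappa$ in a dense $G_\delta$ subset of $C^m_+$ does phase retrieval on $\bigcup_{s>m+2}H^s$. No $\kappa\in C^m_+$ does phase retrieval on $H^{m+2}$.
\item[(b)] Fix a countable union of compact subsets of $C^\infty(\Omega)$, for example the class of all Gevrey functions. Every $\kappa$ in a dense $G_\delta$ subset of $C^\infty_+$ does phase retrieval on it.
\end{enumerate}
\end{theorem}

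\begin{proof}
(a) For $s>m+2$, consider the pairs with $\|f_j\|_{H^s}\le R$ and $\min_\varphi\|f_2-e^{i\varphi}f_1\|\ge1/R$. They form a compact subset of $(L^2)^2$. Let $\mathcal G_{s,R}$ be the set of $\kappa\in C^m_+$ for which none of them is ambiguous at $L$. Since $\|\Delta u\|\lesssim\|\Delta f\|$, the Duhamel formula gives
\[
 \|u(L)-u'(L)\|\lesssim\|f-f'\|+\|\kappa-\kappa'\|_\infty\|f\|_{H^2},
\]
locally uniformly in the media. So $\mathcal G_{s,R}$ is open.

To prove that it is dense, take a smooth positive $\kappa_0$ and $m<r<s-2$. Almost surely, all the media $\kappa_0e^{G_\kappa/n}$, $n\ge1$, lie in $\mathcal G_{s,R}$ by Theorem~\ref{THM:Linear}, and they converge to $\kappa_0$ in $C^m$. Now intersect over integers $R$ and a sequence $s\downarrow m+2$, and apply Baire's theorem. The negative assertion is Proposition~\ref{PROP:Sharp}.

(b) We may take the compact sets to be increasing. Fix one of them and an integer $R$. The smooth media that distinguish all its pairs with $\min_\varphi\|f_2-e^{i\varphi}f_1\|\ge1/R$ form an open set, as above. For each $m$ and large $R'$, this set contains the smooth elements of $\mathcal G_{m+3,R'}$, which are dense in $C^m_+$. It is therefore dense in $C^\infty_+$, and Baire's theorem applies.
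\end{proof}

\section{Concluding remarks}
\label{SEC:Concl}

For typical periodic media and sufficiently smooth waves, both the number of media and the number of planes in~\cite{CRS} can be reduced to one, and the non-vanishing conditions can be dropped. The diversity that several media provide there is provided here by the many scales of one medium. The threshold comes from a count: the modes with $|k|\approx K$ change the image by about $K^{-r-2}$ through $K^d$ random parameters, while at this accuracy a wave in $H^s$ has about $K^{d(r+2)/s}$ degrees of freedom.

We have not proved a stability estimate, and the argument uses arbitrarily faint details of the image. Other boundary conditions, the endpoint $s=r+2$ for random media, and sharpness for the nonlinear models are not treated. It would also be interesting to know whether finitely many images behind linear media can determine waves below the threshold.

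\appendix

\section{Non-uniqueness below the regularity threshold}
\label{SEC:Nonunique}

Some condition on the medium is necessary: for constant $\kappa$, the waves $e^{\pm ix_1}$ have the same intensity on every plane. The condition on the waves is necessary as well. As in the $L^2$ example of~\cite{LOPT}, we propagate two fields of equal modulus backward.

\begin{proposition}\label{PROP:Sharp}
Let $\kappa\in C^t(\Omega)$ be positive, with $t\ge2$. Let $0\le s<t+2$, or let $s=t+2$ if $t$ is an integer. Then for every $L>0$, the linear medium $\kappa$ fails to do phase retrieval on every $H^s$ neighborhood of the constant wave $1$. In particular, the conclusion of Theorem~\ref{THM:Linear} almost surely fails on $H^s$ for each $0\le s<r+2$.
\end{proposition}

\begin{proof}
Take $f_1=1$ and $f_2=e^{iL\cH}e^{i\eps\sin x_1}$. The fields at depth $L$ are $1$ and $e^{i\eps\sin x_1}$, which have the same modulus and are not proportional. The group $e^{-iz\cH}$ is bounded on $H^s$, as shown in Appendix~\ref{SEC:Forward}. So $f_2\in H^s$, and $f_2\to1$ in $H^s$ as $\eps\to0$.
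\end{proof}

\section{Details on the forward problem}
\label{SEC:Forward}

Let $\kappa\in C^t$ be positive, with $t\ge2$. Multiplication by $\kappa^{\pm1}$ is bounded on $H^\tau$ for $-2\le\tau<t$, and for $\tau=t$ if $t$ is an integer. For these $\tau$, the map $1+\cH=\kappa(\kappa^{-1}-\Delta)$ is an isomorphism $H^{\tau+2}\to H^\tau$. For $\tau=0$ this follows from the Lax--Milgram lemma, for $\tau=-2$ by duality, and for the other values by interpolation and elliptic regularity. The operator $\cH$ is self-adjoint and nonnegative on $L^2(\kappa^{-1}dx)$, and $e^{-iz\cH}$ commutes with $1+\cH$. Using these isomorphisms and interpolation, we see that $e^{-iz\cH}$ is a bounded, strongly continuous group on $H^\tau$ and $H^{\tau+2}$.

For $d\le4$, the space $H^\rho$ is an algebra embedded in $C(\Omega)$, and its elements are multipliers on $H^\tau$ for $|\tau|\le2$. The product estimate used in Lemma~\ref{LEM:Response} is $\|vw\|\lesssim\|v\|_{H^\tau}\|w\|_{H^{\tau'}}$ for $\tau,\tau'\ge0$ with $\tau+\tau'>d/2$.

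\begin{proof}[Proof of Lemma~\ref{LEM:Forward}]
The map $u\mapsto\beta N(u)$ is smooth on the real Banach space $H^\rho$, and $f$ lies in $H^{\rho+2}$, the domain of the generator on $H^\rho$. Under these two conditions a mild solution is classical~\cite[Chapter~6, Theorem~1.5]{Pazy}, so $u\in C^1(H^\rho)\cap C(H^{\rho+2})$. Gronwall's inequality for the differentiated Duhamel formula bounds $u_z$ in $H^\rho$. The equation then bounds $\Delta u$ in $H^\rho$ and $u_{zz}$ in $H^{\rho-2}$. This gives~(b). Part~(a) follows from~(b), the facts above and the Duhamel formula.

For (c), subtract the two equations. The source $(\kappa-\kappa')\Delta u'+(\beta-\beta')N(u')$ is $O(\ell)$ in $L^2$, and $\|\beta(N(u)-N(u'))\|\lesssim\|u-u'\|$. Gronwall's inequality gives the $L^2$ estimate. Interpolation with $H^{\rho+2}$ gives the $H^\rho$ estimate, since $2/(\rho+2)>2/5$. If the first triple is $(R-1)$-admissible and the second is $R$-bounded, these estimates hold for as long as $\|u'\|_{H^\rho}\le R$. For small $\ell$ they keep this norm below $R-1/2$, so $u'$ continues to depth $L$.

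Finally, by (b), (c) and compact embeddings, the $R$-admissible data $(L,\kappa,\beta,f)$ with $L\ge1/R$ form a compact subset of $\R\times C(\Omega)^2\times L^2$, on which $u(L)\in L^2$ is continuous. Consider the $(L,\kappa,\beta,f_1,f_2)$ for which both triples belong to this set, the intensities agree, and $\min_\varphi\|f_2-e^{i\varphi}f_1\|\ge1/R$. For QNLS, replace the last condition by $\|f_2-f_1\|\ge1/R$. These form a compact set. The set of $(L,\kappa,\beta)$ that have an ambiguous pair is the union of their projections over all integers $R$, so it is Borel.
\end{proof}

\end{document}
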